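# VECTOR-VALUED EQUILIBRIA AND THE HOMOLOGY OF IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oettli's existence theorem for pseudomonotone vector equilibria requires that the points improving on a given point form a convex set. This note determines how far that requirement can be relaxed to the vanishing of homology groups, when the feasible set is compact, convex and $n$-dimensional and the closedness hypothesis holds jointly in both variables. Only the degrees $j\le n/2-1$ matter, and in degree $j$ an exceptional set of dimension $2j+1$ is allowed. We obtain this from a combinatorial lemma, which also applies to cone-convex problems with a nonconvex domination cone. Strongly monotone examples then show that both bounds are exact, and that even contractibility is insufficient on infinite-dimensional compact convex sets in Hilbert space. A last example shows that closedness in one variable is not enough.

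## 1. The vectorial problem without convexity

We work with the following data:

$K$ is a nonempty compact convex subset of a real Hausdorff topological vector space;

$Z$ is a real Hausdorff locally convex space;

$P\ne Z$ is a closed convex cone in $Z$, and $c\in\operatorname{int}P$;

$B:=\{\lambda\in Z^*\mid \lambda\ge 0\text{ on }P,\ \lambda(c)=1\}$.

We write $z\succeq0$ for $z\in P$ and $z\succ0$ for $z\in\operatorname{int}P$. By $\dim K$ and $\dim B$ we mean affine dimensions, so that $\dim B=m-1$ for $P=\mathbf R^m_+$. Given $F:K\times K\to Z$, Oettli [12] studies the problems

$$x^*\in K,\quad F(x^*,y)\not\prec0\quad\forall y\in K,\tag{1}$$

$$x^*\in K,\quad F(x^*,y)\succeq0\quad\forall y\in K.\tag{2}$$

By Corollary 1 of [12], problem (1) is solvable if the following hold for all $x,y\in K$:

(i) $F(x,x)\succeq0$;

(ii) $\{\xi\in K\mid F(y,\xi)\not\succ0\}$ is closed;

(iii) the *improvement set* $W(x):=\{\xi\in K\mid F(x,\xi)\prec0\}$ is convex;

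(iv) $F(y,x)\succ0$ implies $F(x,y)\prec0$;

(v) if $x\neq y$, $u\in\,]x,y[$ and $F(u,y)\prec0$, then $F(u,x)\succ0$;

(vi) $\{\xi\in[x,y]\mid F(\xi,y)\not\prec0\}$ is closed.

Our (v) is equivalent to the original one in the presence of (i). Indeed, the original conclusion includes $F(u,u)\not\succeq0$, so its premise can never hold. Coercivity is automatic since $K$ is compact.

We ask how much of (iii) is needed. Let $\tilde H_j$ denote reduced homology over a fixed field, singular for spaces and simplicial for complexes. The group $\tilde H_{-1}$ is nonzero exactly for the empty space. Put

$$M_j:=\{x\in K\mid \tilde H_j(W(x))\ne0\},\qquad j\ge-1.\tag{3}$$

Thus $M_{-1}$ is the solution set, and $M_0$ is the set where $W(x)$ has several path components. Let $\dim_cM$ be the supremum of the covering dimensions of the compact subsets of $M$, with $\dim_c\emptyset=-1$. We shall use the joint form of (ii):

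(ii\*) $\{(y,\xi)\in K\times K\mid F(y,\xi)\not\succ0\}$ is closed.

For $\dim K=n<\infty$, and under (i), (ii\*), (iv)–(vi), we show that (iii) can be replaced by

$$\dim_cM_j\le2j+1\qquad\text{for }0\le j\le n/2-1\tag{4}$$

(Theorem 1). None of these inequalities can be relaxed, on any such $K$ (Theorem 3). Theorem 1 does not contain Oettli's result, since it needs finite dimension and (ii\*). Theorems 3 and 5 show that neither restriction can be removed. Noncompact $K$ are not considered.

## 2. The combinatorial problem

All simplicial complexes contain the empty simplex, and chains are oriented and augmented. Besides the Künneth formula, the Hopf trace formula [8] and the finite closed sum theorem for covering dimension [4], we use three known facts.

(N) If a space has an open cover whose finite intersections are empty or contractible, it has the homology of the nerve [2, §15]. If it is metrizable, it has the homotopy type of the nerve [8, 4G.3].

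(D) The nerve of a family of sets is homotopy equivalent to the complex of all finite sets contained in some member of the family [3].

(L) The nerve of a finite family of convex sets in $\mathbf R^d$ has $\tilde H_q=0$ for $q\ge d$ [17].

A family of complexes $\mathcal E(x)$, $x\in K$, is called *open* if $\{x\mid S\in\mathcal E(x)\}$ is open in $K$ for every finite set $S$. We write $\mathcal E(x)|_Y$ for the subcomplex of simplices contained in $Y$.

**Lemma 1.** *Let $r\ge1$ and $d\ge0$ be integers. Let $\mathcal A(x)$ and $\mathcal D(x)$ be open families of complexes with vertices in $K$ such that, for all $x\in K$:*

(a) *$S\in\mathcal D(x)$ implies $x\notin\operatorname{conv}S$;*

(b) *$S_1,\dots,S_r\in\mathcal A(x)$ implies $S_1\cup\dots\cup S_r\in\mathcal D(x)$;*

(c) *$\tilde H_q(\mathcal D(x)|_Y)=0$ for all $q\ge d$ and all finite $Y\subseteq K$.*

*Then there is $j\ge-1$ with $r(j+1)\le d$ and*

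$$\dim_c\{x\in K\mid\tilde H_j(\mathcal A(x))\ne0\}\ge r(j+1).$$

*Proof.* Here a *cover* is a finite family $(K_i)$ of closed sets whose interiors cover $K$. Every open covering of $K$ is refined by a cover. For a simplex $\sigma$ of the nerve put $K_\sigma:=\bigcap_{i\in\sigma}K_i$.

A *$q$-section* of an open family $\mathcal E$ consists of a cover and an augmentation preserving chain map $\theta$, defined on the $q$-skeleton of its nerve, such that

$$\theta(\sigma)\text{ is a chain of }\mathcal E(x)\text{ for every }x\in K_\sigma.$$

A $(-1)$-section always exists. If $(K'_\mu)$ is a cover with $K'_\mu\subseteq K_{\pi(\mu)}$, then $\theta\pi_\#$ is again a $q$-section.

The *obstruction set* $O$ of a $q$-section consists of those $x$ for which there is a $(q+1)$-simplex $\sigma$ with $x\in K_\sigma$ such that the cycle $\theta(\partial\sigma)$ does not bound in $\mathcal E(x)$. It is closed, since bounding is an open condition on $x$.

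*Step 1. If $\dim O\le q$, then $\mathcal E$ has a $(q+1)$-section.*

Choose sets $V_i\subseteq O\cap\operatorname{int}K_i$, open in $O$ and covering $O$, such that no point lies in $q+2$ of them. The sets $V_i\cup(\operatorname{int}K_i\setminus O)$ are open and cover $K$. Shrink them to a cover and restrict $\theta$ to its nerve. A point of the new obstruction set would lie in $O$ and in $q+2$ members, which is impossible. So we may assume $O=\emptyset$.

Let $I(x):=\{i\mid x\in K_i\}$. For each $(q+1)$-simplex $\sigma\subseteq I(x)$ choose a chain $\gamma_x(\sigma)$ of $\mathcal E(x)$ with boundary $\theta(\partial\sigma)$, and extend $\gamma_x$ linearly. There is an open neighbourhood $U_x$ of $x$ such that, for $x'\in U_x$, we have $I(x')\subseteq I(x)$ and all $\gamma_x(\sigma)$ are chains of $\mathcal E(x')$.

Take a cover $(K'_\mu)$ which refines $(U_x)$ and satisfies $K'_\mu\subseteq K_{\pi(\mu)}$. Put $\theta':=\theta\pi_\#$ on its $q$-skeleton. For a $(q+1)$-simplex $\tau$ of its nerve choose $x$ with $K'_\tau\subseteq U_x$. Since $K'_\tau\neq\emptyset$, we have $\pi(\tau)\subseteq I(x)$. Then $\theta'(\tau):=\gamma_x(\pi_\#\tau)$ extends $\theta'$ to a $(q+1)$-section.

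From now on suppose that the conclusion of the lemma is false. Let $\mathcal E(x):=\mathcal A(x)^{*r}$ be the $r$-fold join. Its simplices are the sets $\bigcup_{a=1}^rS_a\times\{a\}$ with $S_a\in\mathcal A(x)$. This family is open.

*Step 2. $\mathcal E$ has a $d$-section.*

Let a $q$-section be given, with $-1\le q<d$. For a $(q+1)$-simplex $\sigma$ of the nerve, let $\mathcal A_\sigma$ be the finite complex generated by all the sets $S_a$ occurring in $\theta(\partial\sigma)$. Then $\theta(\partial\sigma)$ is a cycle of $\mathcal A_\sigma^{*r}$, and $\mathcal A_\sigma\subseteq\mathcal A(x)$ for $x\in K_\sigma$. The sets

$$N_{\sigma,j}:=\{x\in K_\sigma\mid\tilde H_j(\mathcal A_\sigma)\to\tilde H_j(\mathcal A(x))\text{ is nonzero}\}$$

are closed, as one sees by testing a finite basis of cycles. By our supposition, $\dim N_{\sigma,j}\le q$ whenever $r(j+1)\le q+1$.

The Künneth formula gives a natural isomorphism

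$$\tilde H_q(\mathcal A^{*r})\cong\bigoplus_{(j_1+1)+\dots+(j_r+1)=q+1}\tilde H_{j_1}(\mathcal A)\otimes\dots\otimes\tilde H_{j_r}(\mathcal A).$$

Suppose that $x\in K_\sigma$ and that $\theta(\partial\sigma)$ does not bound in $\mathcal E(x)$. Then the inclusion $\mathcal A_\sigma\subseteq\mathcal A(x)$ is nonzero on some summand, hence on each of its factors. The least index $j$ in this summand satisfies $r(j+1)\le q+1$, and $x\in N_{\sigma,j}$. So $O$ lies in a finite union of closed sets of dimension at most $q$. Hence $\dim O\le q$, and Step 1 yields a $(q+1)$-section.

*Step 3. The contradiction.*

By (b), the vertex map $(y,a)\mapsto y$ turns the $d$-section of $\mathcal E$ into one of $\mathcal D$. It involves a finite nonempty set $Y$ of vertices, so it is a $d$-section of $\mathcal D|_Y$. By (c), all further obstruction sets are empty. Thus $\mathcal D|_Y$ has a $q$-section $((K_i),\theta)$ with $q\ge|Y|$.

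Let $\Delta$ be the standard simplex with vertices indexed by $Y$, and let $b:\Delta\to K$ be the natural affine map. Subdivide $\Delta$ so finely that $b$ sends the closed star of each new vertex $v$ into some $K_{\pi(v)}$. If $\operatorname{Sd}$ is the subdivision operator, then $h:=\theta\pi_\#\operatorname{Sd}$ is an augmentation preserving chain map of $\Delta$ into itself.

Let $S$ be a nonempty face of $\Delta$, and let $\tau$ occur in $\operatorname{Sd}S$. Choose $x\in b(\tau)\subseteq K_{\pi(\tau)}\cap\operatorname{conv}S$. Then $\theta\pi_\#\tau$ is a chain of $\mathcal D(x)$, whereas $S\notin\mathcal D(x)$ by (a). Therefore $S$ has coefficient zero in $h(S)$, and $h$ has trace zero in every degree $\ge0$. But the alternating sum of these traces is $1$ by the Hopf formula. □

**Remark 1.** Take $d=0$, and let both complexes consist of the finite subsets of a convex set not containing $x$. This gives Fan's theorem [5] for compact $K$.

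Topological substitutes for convexity in that theorem go back to McClendon [10, 11]. In finite dimensions, the case $r=1$ without exceptional sets is essentially his. The construction by skeleta is standard in selection theory [15]. Exceptional sets of small dimension are familiar from Sklyarenko's form of the Vietoris theorem; see [6]. Kalai and Meshulam [9] combine condition (c) with highly connected complexes, and [14] contains recent KKM and Helly theorems in that spirit. What is added here is the factor $r$, both in the range of degrees and in the dimension of the exceptional sets.

**Remark 2.** If $\dim K=n<\infty$, then

$$\mathcal D_K(x):=\{S\subseteq K\text{ finite}\mid x\notin\operatorname{conv}S\}$$

is an open family satisfying (a), and (c) with $d=n$. Indeed, regarding $K$ as a subset of $\mathbf R^n$, the complex $\mathcal D_K(x)|_Y$ is the nerve of the sets $\{v\in\mathbf R^n\mid\langle v,y-x\rangle>0\}$, $y\in Y$. So (L) applies.

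## 3. Reduction to the combinatorial problem

We first show that Oettli's remaining hypotheses provide $r=2$.

**Theorem 1.** *Let $\dim K=n<\infty$, and let $F$ satisfy* (i), (ii\*), (iv), (v), (vi). *Then $\dim_cM_j\ge2j+2$ for some $j$ with $-1\le j\le n/2-1$. In particular, problem* (1) *is solvable if* (4) *holds.*

*Proof.* Write $y_t:=x+t(y-x)$, and define

$$\Omega(x):=\{y\in K\setminus\{x\}\mid F(y_t,y_s)\succ0\text{ for some }0<s<t\le1\}.$$

By (ii\*), the graph of $\Omega$ is open in $K\times K$.

We have $W(x)\subseteq\Omega(x)$. Indeed, let $y\in W(x)$. Then $y\neq x$ by (i), and (vi) gives $F(y_t,y)\prec0$ for some $t\in\,]0,1[$. By (v), $F(y_t,y_s)\succ0$ for $0<s<t$.

In the other direction, for $y\ne x$ and $0<s<t\le1$,

$$F(y_t,y_s)\succ0\ \Longrightarrow\ ]x,y_s]\subseteq W(x).\tag{5}$$

To see this, note that $F(y_s,y_t)\prec0$ by (iv). Hence $F(y_s,y_{s'})\succ0$ for $0\le s'<s$ by (v). Taking $s'=0$ and using (iv) gives $y_s\in W(x)$. For $s'>0$ the same argument applies to the pair $(s',s)$ and gives $y_{s'}\in W(x)$.

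It follows that $y\in\Omega(x)$ implies $]x,y]\subseteq\Omega(x)$. The premise of (5) is open in $y$. So for every compact $L\subseteq\Omega(x)$ there is $\varepsilon>0$ with $y_\varepsilon\in W(x)$ for all $y\in L$. The homotopy $y\mapsto y_t$, $\varepsilon\le t\le1$, stays in $\Omega(x)$. Consequently

$$\tilde H_j(W(x))\to\tilde H_j(\Omega(x))\text{ is onto for all }j\ge-1.\tag{6}$$

No segment with both ends in $\Omega(x)$ contains $x$. Otherwise (5) would give $y,y'\in W(x)$ with $x\in\,]y',y[$. Then (v) would give $F(x,y')\succ0$, contrary to $F(x,y')\prec0$.

Let $\mathcal A(x)$ consist of the finite sets $S$ with $\operatorname{conv}S\subseteq\Omega(x)$. This family is open, because $\operatorname{conv}S$ is compact. By the preceding paragraph, the union of two simplices of $\mathcal A(x)$ belongs to $\mathcal D_K(x)$. Apply (N) and (D) to the cover of $\Omega(x)$ by all its convex subsets which are open in $K$. This shows that $\mathcal A(x)$ has the homology of $\Omega(x)$. Now Lemma 1 with $r=2$, $d=n$, together with (6), gives the assertion. Under (4) only $j=-1$ is possible, and then $M_{-1}\ne\emptyset$. □

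We turn to a scale of problems which includes both (1) and (2). For $Q\subseteq Z$ consider

$$x^*\in K,\quad F(x^*,y)\notin-Q\quad\forall y\in K.\tag{7}$$

For this problem we put $W(x):=\{y\in K\mid F(x,y)\in-Q\}$ and define $M_j$ by (3). We let $F$ be a sum of the kind introduced in [1] and mentioned at the end of Section 2 of [12]. Now $K$ may have infinite dimension, provided that $B$ does not.

**Theorem 2.** *Let $d:=\min\{\dim K,\dim B\}<\infty$ and $r\ge1$. Let $F=F_1+F_2$ and $Q$ satisfy, for all $x,y\in K$:*

(H1) *$F_1(x,\cdot)$ and $F_2(x,\cdot)$ are continuous, convex with respect to $\preceq$, and zero at $x$;*

(H2) *$F_1(x,y)+F_1(y,x)\preceq0$;*

(H3) *$F_1(\cdot,y)$ is continuous on $[x,y]$, and $F_2(\cdot,y)$ is continuous on $K$;*

(H4) *$Q$ is open, $tQ+P\subseteq Q$ for $t>0$, and no sum of $r$ elements of $Q$ is zero.*

*Then $\dim_cM_j\ge r(j+1)$ for some $j$ with $-1\le j\le d/r-1$. In particular, problem* (7) *is solvable if $\dim_cM_j<r(j+1)$ for $0\le j\le d/r-1$.*

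*Proof.* Put $G(x,y):=F_2(x,y)-F_1(y,x)$. Then $F\preceq G$, and $G(\cdot,y)$ is continuous. Define complexes of finite subsets of $K$ by

$$\begin{aligned}
\mathcal A(x)&:=\{S\mid\operatorname{conv}G(x,S)\subseteq-Q\},\\
\mathcal A'(x)&:=\{S\mid\operatorname{conv}F(x,S)\subseteq-Q\},\\
\mathcal D_B(x)&:=\{S\mid\text{some }\lambda\in B\text{ is negative on }G(x,S)\}.
\end{aligned}$$

The families $\mathcal A$ and $\mathcal D_B$ are open, and $\mathcal A(x)\subseteq\mathcal A'(x)$.

If $\lambda\in B$ is negative on $G(x,S)$, then the convex function $\lambda F(x,\cdot)$ is negative on $\operatorname{conv}S$. Hence $x\notin\operatorname{conv}S$. Moreover, $\mathcal D_B(x)|_Y$ is a nerve of convex subsets of $B$. So $\mathcal D_B$ satisfies (a), and by (L) it satisfies (c) if $d=\dim B$.

Let $S$ be a union of $r$ simplices of $\mathcal A(x)$. Since $Q$ is a cone, every point of $\operatorname{conv}G(x,S)$ is a sum of $r$ elements of $-Q$. By (H4) it does not lie in $P$. Separating this compact convex set from $P$ gives $S\in\mathcal D_B(x)$, and thus also $x\notin\operatorname{conv}S$. Hence Lemma 1 applies, with $\mathcal D=\mathcal D_B$ if $d=\dim B$ and with $\mathcal D=\mathcal D_K$ otherwise.

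It remains to embed $\tilde H_j(\mathcal A(x))$ into $\tilde H_j(W(x))$. The sets $\{y\in K\mid F(x,y)\in V-P\}$, with $V\subseteq-Q$ convex and open, form a convex open cover of $W(x)$. A finite set lies in one of them exactly if it belongs to $\mathcal A'(x)$. By (N) and (D), $\mathcal A'(x)$ has the homology of $W(x)$.

With $y_t$ as before and $0<t<1$, (H1) gives $0\preceq(1-t)F_1(y_t,x)+tF_1(y_t,y)$. Therefore

$$t^{-1}G(x,y_t)\preceq F_2(x,y)+(1-t)^{-1}F_1(y_t,y),$$

and the right side tends to $F(x,y)$ as $t\downarrow0$. If finitely many vectors have their convex hull in $-Q$, this remains true when they are slightly perturbed, decreased, or multiplied by positive numbers. Put $S_t:=\{y_t\mid y\in S\}$. For each $S$ and all small $t$ we conclude that

$$S\in\mathcal A'(x)\Longrightarrow S_t\in\mathcal A(x),\qquad S\in\mathcal A(x)\Longrightarrow S\cup S_t\in\mathcal A(x).$$

Let a cycle $z$ of $\mathcal A(x)$ bound in $\mathcal A'(x)$. For small $t$, its image under $y\mapsto y_t$ bounds in $\mathcal A(x)$ by the first implication. By the second implication and contiguity, this image is homologous to $z$ in $\mathcal A(x)$. So $\tilde H_j(\mathcal A(x))\to\tilde H_j(\mathcal A'(x))$ is injective. □

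For $Q=\operatorname{int}P$ every $r$ is admissible, and taking $r>d$ recovers the solvability of (1). For $Q=Z\setminus(-P)$ we take $r=1$ and obtain

**Corollary 1.** *Let $d<\infty$, let* (H1)–(H3) *hold, and put $W(x)=\{y\in K\mid F(x,y)\not\succeq0\}$. If $\dim_cM_j\le j$ for $0\le j<d$, then problem* (2) *is solvable.*

**Remark 3.** Let $P=\mathbf R^m_+$, and let $z\in Q$ mean that $\{i\mid z_i>0\}$ is a winning coalition of a monotone voting rule. Then (H4) holds if any $r$ winning coalitions have a common member. For $r>d$ no homological condition is left. This is the range of the equilibrium theorems of Greenberg [7] and Schofield [13]. Theorem 2 says what must be added when $r\le d$.

## 4. Exactness of the bounds

In this section $K$ lies in a real Hilbert space, which is no restriction if $\dim K<\infty$.

Let $T$ be a compact metric space with a Borel probability measure $\mu$. Let $p:T\to K$ be continuous, and suppose that distinct Borel probability measures $\nu$ on $T$ have distinct barycentres $\int p\,d\nu$. Put

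$$W_r(x):=\big\{y\in K\ \big|\ \mu\{t\mid\langle x-p(t),y-x\rangle\ge0\}<1/r\big\}.$$

**Lemma 2.** *If $x\in K$ is not a barycentre, then $W_r(x)$ is nonempty and contractible. If $x$ is the barycentre of $\nu$, then $W_r(x)$ is homotopy equivalent to the complex of finite sets $S\subseteq\operatorname{supp}\nu$ with $\mu(S)<1/r$.*

*Proof.* For open $J\subseteq T$ with $\mu(J)<1/r$ let

$$V_J:=\{y\in K\mid\langle x-p(t),y-x\rangle<0\ \ \forall t\in T\setminus J\}.$$

These sets are convex and open in $K$, and $V_J\cap V_{J'}=V_{J\cap J'}$. Their union is $W_r(x)$, by the regularity of $\mu$.

Let $C_J\subseteq K$ be the compact convex set of barycentres of probability measures on $T\setminus J$. If $x\in C_J$, integration shows that $V_J=\emptyset$. If $x\notin C_J$, let $y$ be the point of $C_J$ nearest to $x$. Then $\langle x-p(t),y-x\rangle\le-\|y-x\|^2$ for $t\notin J$, so $y\in V_J$.

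In the first case of the lemma the nerve of the $V_J$ is therefore a full nonempty simplex. In the second case it is the nerve of the sets $J\cap\operatorname{supp}\nu$. Now apply (N) and (D). □

We use two choices of $(T,\mu,p)$. In both, $M_i$ refers to the sets $W_r(x)$.

*Choice A.* Let $j\ge0$ and $e:=r(j+1)\le\dim K$. Take $T=\{0,\dots,e\}$ with the uniform measure, and let $p(0),\dots,p(e)$ be the vertices of an $e$-simplex $\Sigma\subseteq K$. Here $\mu(S)<1/r$ means $|S|\le j+1$.

For $x\notin\Sigma$ the set $W_r(x)$ is contractible. For $x\in\Sigma$ it is homotopy equivalent to the $j$-skeleton of the smallest face containing $x$. This skeleton is nonempty and has reduced homology at most in degree $j$. That group is nonzero if $x$ lies in the relative interior of $\Sigma$. Hence

$$M_i=\emptyset\ \text{ for all }i\ge-1,\ i\ne j,\qquad\dim_cM_j=r(j+1).\tag{8}$$

*Choice B.* Let $\dim K=\infty$. The linear span of $K-K$ is $\bigcup_{s>0}s(K-K)$. So there are $a_k,b_k\in K$ whose differences $b_k-a_k$ are nonzero and mutually orthogonal. Take $T=[0,1]$ with Lebesgue measure, and

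$$p(t):=\sum_{k\ge1}2^{-k}\big(a_k+t^k(b_k-a_k)\big)\in K.$$

The barycentre of $\nu$ determines all moments of $\nu$, and hence $\nu$ itself. Finite sets have measure zero, so the complex in Lemma 2 is a full simplex. Every $W_r(x)$ is nonempty and contractible.

**Theorem 3.** *Let $K$ lie in a Hilbert space, and let $Z,P,c$ be as in Section 1. In each of the following cases there is a Lipschitz function $f:K\times K\to\mathbf R$ such that $F:=fc$ satisfies* (i), (ii\*), (iv), (v), (vi) *and*

$$F(x,y)+F(y,x)=-\|x-y\|^2c,\tag{9}$$

*problem* (1) *has no solution, and the improvement sets are as stated:*

(A) *if $j\ge0$ and $2j+2\le\dim K$, then $\dim_cM_j=2j+2$ and all other $M_i$ are empty;*

(B) *if $\dim K=\infty$, then every $W(x)$ is contractible.*

*Proof.* Take Choice A or B with $r=2$. Every continuous $h:T\to\mathbf R$ has a unique median, that is, a unique number $m$ with $\mu\{h\le m\}\ge\frac12$ and $\mu\{h\ge m\}\ge\frac12$. In Choice A this holds because $|T|$ is odd. In Choice B, two medians $m<m'$ would make $\{m<h<m'\}$ a nonempty open null set.

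By uniqueness, $\operatorname{med}h<0$ exactly if $\mu\{h\ge0\}<\frac12$. The median is monotone, and $\operatorname{med}(\alpha h+\beta)=\alpha\operatorname{med}h+\beta$ for all real $\alpha,\beta$. In particular it is Lipschitz for the supremum norm. Put

$$f(x,y):=\operatorname{med}_t\langle x-p(t),y-x\rangle=\langle x,y-x\rangle-\operatorname{med}_t\langle p(t),y-x\rangle.$$

This function is Lipschitz and vanishes on the diagonal, which gives (i), (ii\*) and (vi). Oddness of the median gives (9), hence (iv). For $u\in\,]x,y[$, the number $f(u,x)$ is a negative multiple of $f(u,y)$, which gives (v). Finally $W(x)=W_2(x)$. □

Theorems 1 and 3 together yield

**Corollary 2.** *Fix $K$ of finite dimension $n$, and integers $m_j\ge-1$ for $j\ge0$. The following are equivalent:*

(α) *problem* (1) *is solvable for every $F$ satisfying* (i), (ii\*), (iv)–(vi) *and $\dim_cM_j\le m_j$ for all $j\ge0$;*

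(β) *$m_j\le2j+1$ for $0\le j\le n/2-1$.*

For instance, under these hypotheses on $F$, path connectedness can take the place of convexity exactly when $n\le3$.

The bounds in Theorem 2 are exact as well.

**Theorem 4.** *Let $K$ lie in a Hilbert space, and let $r\ge1$. In each of the following cases there are a set $Q$ satisfying* (H4) *and a continuous $F$, affine in its second argument and satisfying* (9), *such that problem* (7) *has no solution and the sets $W(x)$ are as stated:*

(A) *if $j\ge0$ and $r(j+1)\le\min\{\dim K,\dim B\}$, then* (8) *holds;*

(B) *if $\dim K=\infty$ and $Z=C[0,1]$, with the usual cone and $c=1$, then every $W(x)$ is contractible.*

*Such an $F$ satisfies* (H1)–(H3) *with $F_2=0$.*

*Proof.* In case (A) take Choice A and affinely independent $\lambda_0,\dots,\lambda_e\in B$. They are linearly independent, since they all equal $1$ at $c$. Choose $z_t\in Z$ with $\lambda_s(z_t)=\delta_{st}$, and put

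$$F(x,y):=\langle x,y-x\rangle c-\sum_{t=0}^e\langle p(t),y-x\rangle z_t.$$

In case (B) take Choice B, let $\lambda_t$ be evaluation at $t$, and put $F(x,y)(t):=\langle x-p(t),y-x\rangle$.

In both cases (9) holds, and $\lambda_tF(x,y)=\langle x-p(t),y-x\rangle$. Let

$$Q:=\big\{z\in Z\ \big|\ \mu\{t\mid\lambda_t(z)\le0\}<1/r\big\}.$$

If $z\in Q$, then $\mu\{t\mid\lambda_t(z)\le\varepsilon\}<1/r$ for some $\varepsilon>0$, so $Q$ is open. Clearly $sQ+P\subseteq Q$ for $s>0$. For any $r$ elements of $Q$, some $\lambda_t$ is positive on all of them, so their sum is nonzero. Finally $W(x)=W_r(x)$. □

**Remark 4.** For $r=1$ and $P=\mathbf R_+^{j+2}$, let the $\lambda_t$ be the coordinates. Then $Q=Z\setminus(-P)$, so Corollary 1 is exact too. This example satisfies all hypotheses of Corollaries 2 and 4 of [12] except their convexity condition, and we may take $j=\dim K-1$. So the halving of degrees does not occur for problem (2).

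For problem (1) the halving depends on (v). Indeed, with Choice A and $r=1$, the mapping $F(x,y):=\min_t\langle x-p(t),y-x\rangle\,c$ satisfies (i), (ii\*), (iv), (vi), and has $W(x)=W_1(x)$.

**Remark 5.** Voters placed at the vertices of a simplex are the classical example of a voting problem without equilibrium; compare [7, 13]. For the homology of complexes of losing coalitions see [16]. That contractible values are inadequate for continuous selections on general infinite-dimensional domains is known from [15]. Theorem 3(B) shows that strong monotonicity and (v) do not restore the existence of equilibria.

## 5. The closedness condition

We finally show that Theorem 1 fails with (ii) in place of (ii\*).

**Theorem 5.** *There are a three-dimensional polytope $K$ and a function $F:K\times K\to\{-1,0,1\}$ satisfying* (i), (ii), (iv), (v), (vi), *with $P=\mathbf R_+$, such that every $W(x)$ is nonempty and path connected.*

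*Proof.* Let $K:=\Sigma\times[0,1]$, where $\Sigma$ is an equilateral triangle inside the open unit disc. Call the plane $x_3=0$ the floor. Measure horizontal directions by $\vartheta\in\mathbf R/36\mathbf Z$, in units of ten degrees. With a suitable zero direction, the directions leading from a point of $\Sigma$ into $\Sigma$ form a set $\Theta$ of one of three kinds:

$$[-3,3]+12k\ \text{ (vertex)},\qquad[-3,15]+12k\ \text{ (edge)},\qquad\mathbf R/36\mathbf Z\ \text{ (interior)}.$$

Call an oriented line meeting $K$ *regular* if it is neither vertical nor contained in the floor. Let $\vartheta$ be its horizontal direction and $\sigma$ its slope. Let $h$ be its height at the point whose horizontal projection is nearest to the origin. Give the line the coordinates $(\vartheta,\zeta)$, where

$$\zeta:=\sigma+\frac{\sigma}{\max\{h,|\sigma|\}}.$$

These are continuous on regular lines. Reversal of orientation acts by $\iota(\vartheta,\zeta):=(\vartheta+18,-\zeta)$.

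For lines through a fixed $x\in K$ we have $h=x_3-\sigma s$, where $|s|<1$ and $s$ depends only on $x$ and $\vartheta$. If $x_3>0$, then $\sigma\mapsto\zeta$ is an increasing bijection of $\mathbf R$ fixing $0$. So $(\vartheta,\zeta)$ parametrizes the nonvertical directions at $x$ homeomorphically. If $x_3=0$ and $\sigma>0$, then $\zeta=1+\sigma$.

In the $(\vartheta,\zeta)$-cylinder let $\Gamma$ be the union of the circle $\zeta=-3$, the following polygonal paths, and their translates by multiples of $(12,0)$:

| path | successive vertices |
|---|---|
| stem | $(0,-3),\ (0,\frac14),\ (2,\frac14),\ (2,2)$ |
| arch | $(-5,1),\ (-5,2),\ (5,2),\ (5,1)$ |
| spur | $(0,-\frac12),\ (6,-\frac12),\ (6,-1)$ |
| bar | $(5,-1),\ (7,-1)$ |

Modulo $12$, the vertical segments of $\Gamma$ are

$$\{0\}\times[-3,\tfrac14],\quad\{2\}\times[\tfrac14,2],\quad\{5,7\}\times[1,2],\quad\{6\}\times[-1,-\tfrac12].$$

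They miss their own images under $\iota$. They also miss the horizontal parts of $\iota\Gamma$, which are the circle $\zeta=3$ and

$$[6,8]\times\{-\tfrac14\},\quad[1,11]\times\{-2\},\quad[6,12]\times\{\tfrac12\},\quad[-1,1]\times\{1\}.$$

The horizontal parts of $\Gamma$ and of $\iota\Gamma$ lie on different levels. By symmetry it follows that $\Gamma\cap\iota\Gamma=\emptyset$. Both sets are unions of edges of the grid of mesh $\frac14$, so their distance in the maximum metric is at least $\frac14$. Let $U$ be the open $\frac1{10}$-neighbourhood of $\Gamma$ in this metric, and let $I:=\,]5,7[\,+12\mathbf Z$. Then

$$U\cap\iota U=\emptyset,\qquad I\cap(I+18)=\emptyset,\qquad I\times\{-1\}\subseteq U.\tag{10}$$

*Mark* an oriented line if it is regular with coordinates in $U$, or if it lies in the floor and has $\vartheta\in I$. By (10), no line is marked in both orientations. For $x\ne y$ put $F(x,y):=-1$ and $F(y,x):=1$ if the line from $x$ to $y$ is marked. Put $F:=0$ for all other pairs.

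The function $F$ is skew-symmetric, and off the diagonal it depends only on the oriented line. This gives (i), (iv), (v) and (vi).

To prove (ii), let $F(y,\xi)=1$. If the line from $y$ to $\xi$ is regular, then $F(y,\cdot)=1$ near $\xi$, because $\iota U$ is open. Otherwise the line lies in the floor and has $\vartheta\in I+18$, which remains true for nearby $\xi'$ in the floor. For nearby $\xi'$ above the floor, the line from $y$ to $\xi'$ has coordinates close to $(\vartheta,1)$. This point lies in $\iota U$ by (10). Again $F(y,\xi')=1$.

The set $W(x)$ is the intersection of $K\setminus\{x\}$ with a union of rays from $x$. Since $K$ is a polytope, $W(x)$ deforms radially onto a copy of its set of directions. There are three cases.

If $0<x_3<1$, this set is $U\cap(\Theta\times\mathbf R)$. For each of the three kinds of $\Theta$, the stems in the strip are attached to the circle, the pieces of arches and spurs to the stems, and the bars to the spurs.

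If $x_3=1$, the set is $U\cap(\Theta\times\,]-\infty,0])$. The same description applies, with the arches and the upper parts of the stems removed.

If $x_3=0$, we use the coordinate $\zeta=1+\sigma$ also for $\sigma=0$. The set is then the part over $\Theta$ of

$$\big(U\cap\{\zeta>1\}\big)\cup\big(I\times\{1\}\big).$$

Over a vertex arc it consists of one thickened piece of an arch, with the top of its stem. In the other cases consecutive thickened arches are joined at their feet by the intervals of $I\times\{1\}$.

In every case the set of directions is nonempty and path connected, and so is $W(x)$. □

## References

1. E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, The Mathematics Student **63** (1994), 123–145.
2. R. Bott and L. W. Tu, *Differential Forms in Algebraic Topology*, Springer, New York, 1982.
3. C. H. Dowker, *Homology groups of relations*, Annals of Mathematics **56** (1952), 84–95.
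4. R. Engelking, *Theory of Dimensions, Finite and Infinite*, Heldermann, Lemgo, 1995.
5. Ky Fan, *A generalization of Tychonoff's fixed point theorem*, Mathematische Annalen **142** (1961), 305–310.
6. L. Górniewicz, *Topological Fixed Point Theory of Multivalued Mappings*, 2nd ed., Springer, Dordrecht, 2006.
7. J. Greenberg, *Consistent majority rules over compact sets of alternatives*, Econometrica **47** (1979), 627–636.
8. A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.
9. G. Kalai and R. Meshulam, *A topological colorful Helly theorem*, Advances in Mathematics **191** (2005), 305–311.
10. J. F. McClendon, *Fixed points of subopen multifunctions*, Proceedings of the American Mathematical Society **84** (1982), 425–428.
11. J. F. McClendon, *Minimax and variational inequalities for compact spaces*, Proceedings of the American Mathematical Society **89** (1983), 717–721.
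12. W. Oettli, *A remark on vector-valued equilibria and generalized monotonicity*, Acta Mathematica Vietnamica **22** (1997), 213–221.
13. N. Schofield, *Social equilibrium and cycles on compact sets*, Journal of Economic Theory **33** (1984), 59–71.
14. P. Soberón, *KKM theorems and discrete geometry beyond matroids*, arXiv:2606.16832, 2026.
15. V. V. Uspenskij, *A selection theorem for C-spaces*, Topology and its Applications **85** (1998), 351–374.
16. I. Volić and L. Valentiner, *The topology of simple games*, arXiv:2503.12578, 2025.
17. G. Wegner, *d-collapsing and nerves of families of convex sets*, Archiv der Mathematik **26** (1975), 317–321.
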